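# Optimal Weight Sharing in Wide Residual Networks: A Log-Squared Law for Gradient Explosion, Its Sharp Constant, and the Cost of Full Tying

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor programs give the infinite-width limit of a random network for any way of reusing its weight matrices. We ask which way makes gradients explode the least. In a residual network of depth $L$ with a tanh-like nonlinearity, independent layers are known to multiply the squared gradient norm by $\exp(\Theta(\sqrt L))$. We prove that (1) tying all layers lowers this factor to $\exp(\Theta(\log^2L))$; (2) the minimum over all sharing patterns is $\exp((4/\pi+o(1))\log^2L)$, whatever the sigmoid and the weight variance; (3) this minimum is attained with $O(\log L\log\log L)$ matrices, while full tying misses it, having a constant between $1.428$ and $2.27$. The proofs treat the hidden state as a curve in Hilbert space and compare the logarithm of the gradient norm with the self-inductance of that curve.

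## 1 Introduction

Yang (2019) characterized the scaling limits of wide networks with arbitrary weight sharing. His simplest example in which sharing changes the limit is the weight-tied residual network. He derived its forward and backward recursions and noted that its hidden state grows much faster than with independent weights, but did not solve the recursions at large depth.

Because every assignment of matrices to layers has such a limit, the assignment can be optimized. *Which pattern of weight sharing gives the smallest gradient explosion, and how small is it?*

Two effects compete. Sharing adds positive cross terms to the gradient norm. It also pushes neurons into saturation sooner, which shrinks every term. We determine the outcome for sigmoidal residual networks.

- We prove a lower bound for every pattern, with no regularity assumption, and construct a pattern that attains it. The optimal pattern keeps the average residual update at $45^\circ$ to the hidden state.
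- We bound the forward and backward growth of the fully tied network on both sides. On average its updates are too well aligned with the hidden state to be optimal.

## 2 Related Works and Our Corollaries

Our results are stated informally here, and side remarks are marked by ★.

### 2.1 Signal Propagation in Residual Networks

For tanh residual networks with independent layers, Yang & Schoenholz (2017) found that the hidden state has size $\Theta(\sqrt L)$ and the gradient has size $\exp(\Theta(\sqrt L))$. Their computation assumed gradient independence, which Yang (2019) justified. We know of no earlier large-depth gradient law for the tied network, and of no earlier optimization over sharing patterns.

**Corollary 2.1 (Tying slows explosion, informal).** *With a single shared matrix, the hidden state has size $\Theta(L)$ and the gradient has size $\exp(\Theta(\log^2L))$. See Theorem 4.1.*

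**Corollary 2.2 (Optimal sharing, informal).** *No pattern improves the order $\log^2L$. The best constant is $4/\pi$, and full tying does not achieve it. See Theorem 5.1.*

★ Saturation is essential. For ReLU, all terms of Eq. (3) below are nonnegative and the diagonal factors $V_{tt}$ do not depend on the pattern. Sharing then never helps.

### 2.2 Tied and Correlated Layers

Muça Cirone et al. (2023), Marion et al. (2025) and Benning et al. (2026) study tied or correlated layers whose residual branches are scaled down with depth. Wang et al. (2026) and Li et al. (2026) derive such scalings for looped transformers. We keep the weight variance fixed and vary only the sharing. ★ Our lower bound also covers Gaussian weights with arbitrary nonnegative correlations between layers.

### 2.3 Other Works

After a change of time, the large-depth equation of the tied network is the mean field equation of Sompolinsky et al. (1988) at infinite gain. Assuming stationarity, that theory gives a chaotic state of variance $2-4/\pi$ and a Lyapunov exponent logarithmic in the gain (Crisanti & Sompolinsky, 2018). This suggests the order $\log^2L$, and it is the origin of our constant $m_-$. Our proofs do not assume stationarity.

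Our constant $m_+$ has the form of the algorithmic threshold of Subag (2021). The lower bound is analogous to the logarithmic energy bounds for vortices of Sandier (1998) and Jerrard (1999).

## 3 Sharing Patterns

A *sigmoid* is an odd, nondecreasing $C^1$ function $\phi$ with bounded derivative, $\phi'(0)>0$ and $\phi(\infty)=1$. A *pattern* is a map $p:\mathbb N\to\mathbb N$. It defines the network
$$h^{t+1}=h^t+W^{p(t)}\phi(h^t)\in\mathbb R^n .\tag{1}$$
The matrices $W^0,W^1,\dots$ have independent $\mathcal N(0,\sigma^2/n)$ entries. The input $h^0\sim\mathcal N(0,r_0^2I)$ and the readout $v\sim\mathcal N(0,I)$ are independent of them and of each other, and $\sigma,r_0>0$. We study the almost sure limits
$$r_L^2=\lim_{n\to\infty}\tfrac1n\|h^L\|^2,\qquad \Pi_L=\lim_{n\to\infty}\tfrac1n\big\|v^\top\partial h^L/\partial h^0\big\|^2 .$$

### 3.1 Examples

The *untied* pattern is $p(t)=t$, and the *tied* pattern is $p\equiv0$.

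To define a *diluted* pattern, put $T_i=\lceil e^{i/\log i}\rceil$ for $i\ge3$ and call $[T_i,T_{i+1})$ the $i$th *block*. Choose $a_i\in[\frac12,1]$. Layer $T_i+j$ of this block uses $W^0$ if $\lceil(j+1)a_i\rceil>\lceil ja_i\rceil$, and uses $W^i$ otherwise. Layers before $T_3$ use $W^0$.

Thus an evenly spread fraction $a_i$ of the block uses $W^0$. This includes its first layer and at least one of any two consecutive layers. There are $O(\log L\log\log L)$ blocks before depth $L$. The tied pattern is the case $a_i\equiv1$.

### 3.2 Setup

Replacing $h$ by $h/\sigma$ and $\phi(x)$ by $\phi(\sigma x)$ leaves $\Pi_L$ unchanged, so **we take $\sigma=1$**. Put $\Sigma_{st}=\mathbf 1\{p(s)=p(t)\}$.

We use the master theorem of Yang (2019), in the form without a rank assumption given by Yang (2020, Theorem 2.10). For (1), it says that coordinate averages of polynomially bounded functions of $(h^0,\dots,h^L)$ converge almost surely to expectations over a centered Gaussian vector $(H_0,\dots,H_L)$. The increments $G_t=H_{t+1}-H_t$ are independent of $H_0$ and satisfy
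$$\mathbb E\,G_sG_t=\Sigma_{st}\,\mathbb E\,\phi(H_s)\phi(H_t).\tag{2}$$
The backpropagated vectors converge in the same sense to $Y_t=Y_{t+1}+\phi'(H_t)\hat G_t$, where $Y_L\sim\mathcal N(0,1)$. The family $\hat G$ is centered Gaussian with $\mathbb E\hat G_s\hat G_t=\Sigma_{st}\mathbb EY_{s+1}Y_{t+1}$, and $H,\hat G,Y_L$ are independent.

Let $V_{st}=\Sigma_{st}\mathbb E\,\phi'(H_s)\phi'(H_t)$. Then
$$\mathbb EY_sY_t=1+\sum_{s\le s'<L,\ t\le t'<L}V_{s't'}\,\mathbb EY_{s'+1}Y_{t'+1},$$
and iterating gives
$$\Pi_L=\sum_{j\ge0}\ \sum_{\substack{0\le s_1<\dots<s_j<L\\0\le t_1<\dots<t_j<L}}\ \prod_{i=1}^jV_{s_it_i}.\tag{3}$$
For the untied pattern, $r_t^2\sim t$ and $\Pi_L=\prod_t(1+V_{tt})$. This recovers the known law $\log\Pi_L\sim\sqrt{2L/\pi}\int\phi'^2$.

## 4 Networks with a Single Matrix

Define
$$m_-=\sqrt{2-\tfrac4\pi}=0.8525\ldots,\qquad m_+=\sqrt{\tfrac2\pi}\int_0^1\frac{dx}{(1-x^2)^{1/4}}=0.9559\ldots,\qquad c_\pm=\frac{2/\pi}{m_\pm\sqrt{1-m_\pm^2}} .$$
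Thus $c_-=\sqrt{2/((\pi-2)(4-\pi))}=1.4286\ldots$ and $c_+=2.269\ldots$

**Theorem 4.1.** *For the tied pattern and every sigmoid, all limit points of $r_L/L$ lie in $[1/\sqrt2,\,m_+]$, and*
$$c_-\le\liminf_{L\to\infty}\frac{\log\Pi_L}{\log^2L}\le\limsup_{L\to\infty}\frac{\log\Pi_L}{\log^2L}\le c_+ .$$

**Discussion.** The upper bound relies on $m_+<1$, which says that the direction of the hidden state never stops turning. If it did stop, the same neurons would stay unsaturated for many layers and their contributions to (3) would add coherently.

## 5 General Sharing Patterns

**Theorem 5.1.** *For every sigmoid, as $L\to\infty$,*
$$\min_p\ \log\Pi_L=\Big(\frac4\pi+o(1)\Big)\log^2L .$$
*One diluted pattern, independent of $L$, attains this asymptotic. The lower bound holds uniformly over all correlation matrices $\Sigma$ with nonnegative entries in (2) and (3).*

Since $4/\pi=1.273\ldots<c_-$, full tying is strictly suboptimal.

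**Discussion.** Here is the heuristic behind the constant. Suppose the curve $H_t$ moves at speed $\omega$, at angle $\beta$ to the radial direction. Then $\log\Pi$ grows at rate $\frac4\pi\frac{\omega\log r}{r\sin\beta}$, while $\log r$ grows at rate $\frac{\omega\cos\beta}r$. Hence
$$\log\Pi\approx\frac4\pi\,\frac{\log^2r}{\sin2\beta},$$
which is smallest at $\beta=45^\circ$. The tied network has a smaller angle on average. Interleaving a fresh matrix adds transverse motion and opens the angle.

## 6 Proof Techniques

Equation (3) is controlled by the sums $\sum_{s,t\in I}V_{st}$ over short intervals $I$. Such a sum dominates a discrete version of Neumann's inductance integral $\iint\langle dH_s,dH_t\rangle/\mathrm{distance}$. A general pattern can make the curve rough at many scales. We bound each range of scales using a ratio of the curve's lengths at two resolutions, and these ratios telescope.

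For the construction, dilution can open the angle but cannot close it. We therefore show that the undiluted angle is asymptotically at most $45^\circ$. This uses a maximum principle for the large-depth limit equation.

## 7 Discussion

We have found the least gradient growth that weight sharing can achieve in a wide sigmoidal residual network. We have not shown that $\log\Pi_L/\log^2L$ converges for the tied network; we conjecture that its limit is $c_-$.

Width tends to infinity before depth throughout. Biases and negative correlations between layers are not covered. The results are asymptotic: for tanh with $\sigma=1$, the leading terms for the optimal and untied patterns cross near $L=10^4$.

## A Additional Notations

We regard random variables as vectors in $L^2$, so that $r_t=\|H_t\|$. Put
$$u_t=H_t/r_t,\qquad m_t=\langle u_t,G_t\rangle,\qquad d_{st}=\|u_s-u_t\| .$$
The angle $\theta_{st}$ between $u_s$ and $u_t$ satisfies $\sin\theta_{st}\le d_{st}$, and
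$$\|H_t-H_s\|^2=(r_t-r_s)^2+r_sr_td_{st}^2 .\tag{4}$$
For an interval $I$ of layers, put $M(I)=\sum_{s,t\in I}V_{st}$ and $G_I=\sum_{t\in I}G_t$.

Finally, $\kappa=2/\pi$ and $f(x)=\kappa\arcsin x$. The Taylor coefficients of $f$ are nonnegative, $m_-^2=2\int_0^1f$, and $m_+=\int_0^1\sqrt{f'}$. The letter $c$ denotes positive constants.

## B Lemmas

Sections B.1 and B.2 apply to any correlation matrix $\Sigma$ with nonnegative entries.

### B.1 Gaussian Facts and Chain Sums

**Lemma B.1.**

(a) *We have $0\le\langle G_s,G_t\rangle\le\Sigma_{st}$ and $r_t^2\ge ct$. Also $0\le r_{t+1}-r_t\le1$ and $r_{t+1}-r_t=m_t+O(1/r_t)$.*

(b) *For a centered Gaussian pair $X,X'$ with correlation $x$, we have $\mathbb E\phi(X)\phi(X')=f(x)+o(1)$ as both variances tend to infinity, uniformly in $x$.*

(c) *Let $U=\mathbb E\phi'(H_s)\phi'(H_t)$, and suppose $r_s/r_t\in[\frac12,2]$. Then $U=O(1/r_s)$ and $U\le\kappa/(r_sr_t\sin\theta_{st})$. If $\vartheta\ge\sin\theta_{st}$, then $U\ge(\kappa-o(1))/(r_sr_t\vartheta)$ as $r_s\vartheta\to\infty$. Moreover $V_{tt}\ge c/r_t$.*

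*Proof.* (a) If $\langle H_s,H_t\rangle\ge0$, then $\mathbb E[\phi(H_t)\mid H_s]$ is an odd nondecreasing function of $H_s$, so $\mathbb E\phi(H_s)\phi(H_t)\in[0,1]$. Induction in (2) gives the first claim. The others follow from $r_{t+1}^2=r_t^2+2r_tm_t+\mathbb E\phi(H_t)^2$.

(b) We have $\|\phi(X)-\operatorname{sgn}X\|\to0$ and $\mathbb E\operatorname{sgn}X\operatorname{sgn}X'=f(x)$.

(c) We use $\int\phi'=2$. The first bound holds because $\phi'$ is bounded and $H_s$ has density $O(1/r_s)$.

The joint density is at most $(2\pi r_sr_t\sin\theta_{st})^{-1}$, which gives the second bound. On any fixed square it is asymptotic to this value as $r_s\sin\theta_{st}\to\infty$. So the lower bound holds within a factor $1-\varepsilon$ once $r_s\sin\theta_{st}$ exceeds some $\lambda_\varepsilon$.

If instead $r_s\sin\theta_{st}\le\lambda_\varepsilon$, then with probability at least $c_\varepsilon/r_s$ both variables lie in a neighborhood of $0$ on which $\phi'\ge\phi'(0)/2$. Hence $U\ge c_\varepsilon/r_s$, which exceeds the required bound for large $r_s\vartheta$. This case also gives the bound on $V_{tt}$. ∎

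**Lemma B.2.** *If the intervals $I_1,\dots,I_N$ partition $[0,L)$ and $\varepsilon>0$, then*
$$\sum_i\log(1+M(I_i))\le\log\Pi_L\le(1+\varepsilon)\sum_iM(I_i)+N\log(1+1/\varepsilon).$$

*Proof.* Every term in the expansion of $\prod_i(1+M(I_i))$ is a distinct term of (3), and $V_{st}\ge0$. This gives the lower bound.

The matrix $V$ is positive semidefinite, so $V_{st}=\langle w_s,w_t\rangle$ for some vectors $w_t$. Then (3) is the squared norm of the ordered product $\prod_{t<L}(1+w_t)$ in the tensor algebra. This norm is at most the sum of the norms of the homogeneous parts, and that sum is submultiplicative.

For the product over an interval $I$, the part of degree $j$ has squared norm at most $M(I)^j/j!$, because each chain occurs $j!$ times in $M(I)^j$. By Cauchy–Schwarz,
$$\Big(\sum_j\sqrt{M^j/j!}\Big)^2\le e^{(1+\varepsilon)M}\sum_j(1+\varepsilon)^{-j}=(1+1/\varepsilon)e^{(1+\varepsilon)M}.\qquad∎$$

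### B.2 The Inductance Bound

**Lemma B.3.** *Let $I=[a,b)$, $r=r_a$ and $\delta=(r_b-r_a)/r$, and suppose $1\le\delta\log^2r\le2$. Then $M(I)\ge(4\kappa-o(1))\,\delta\log r$ as $r\to\infty$, uniformly in $\Sigma$.*

*Proof.* Put $\Lambda=\log r$. We may assume $M(I)\le4\kappa\delta\Lambda$.

**Scales.** Let $Q=\lceil e^{\sqrt\Lambda}\rceil$ and $\vartheta_j=(\Lambda Q)^j\Lambda/r$. Let $J$ be the largest index with $\vartheta_J\le\delta/\Lambda$. Then $J\sim\sqrt\Lambda$ and $J\log Q\sim\Lambda$. By Lemma B.1(a) and (c),
$$M(I)\ge\frac{\kappa-o(1)}{r^2}\sum_{s,t\in I}\frac{\langle G_s,G_t\rangle}{\max(d_{st},\vartheta_0)}\ge(\kappa-o(1))\sum_{j<J}E_j,\tag{5}$$
where
$$E_j=\frac1{r^2}\sum_{s,t\in I}\langle G_s,G_t\rangle\Big(\frac1{\max(d_{st},\vartheta_j)}-\frac1{\vartheta_{j+1}}\Big)_+ .$$

At scale $j$, cut $I$ greedily into half-open pieces. Each piece ends at the first layer whose distance $d$ from its left endpoint is at least $\vartheta_j$, or at $b$ if that comes first. Let $N_j$ be the number of pieces, and put $x_j=N_j\vartheta_j/\delta$.

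By (4), $d_{t,t+1}\le1/r$. So the endpoints of a piece are within $\tilde\vartheta_j:=\vartheta_j+1/r\sim\vartheta_j$ of each other. Two layers whose pieces have indices differing by $k$ therefore satisfy $d_{st}\le(k+2)\tilde\vartheta_j$.

Every piece $P$ at scale $0$, except possibly the last, has diameter at most $2\vartheta_0$ and $\|G_P\|\ge r\vartheta_0$. Keeping only pairs within these pieces in the first sum of (5) gives $M(I)\ge c(N_0-1)\vartheta_0$. Hence
$$x_0=O(\Lambda).\tag{6}$$

**Claim.** *Uniformly in $j<J$, we have $E_j\ge(4-o(1))\,\delta\log Q\cdot\dfrac{1+x_{j+1}^2}{1+x_j^2}$.*

Let $\gamma_q=2/((q+1)(q+2)(q+3))$. These are the second differences of $k\mapsto1/(k+2)$, so $\sum_{q\ge1}\gamma_q(q-k)_+=1/(k+2)$. Consequently
$$\sum_{q=1}^Q\gamma_q(q-k)_+\le\Big(\frac1{k+2}-\frac1{Q+2}\Big)_+ .$$
A *$q$-window* is the union of the pieces whose indices lie in a given set of $q$ consecutive integers. This set may overhang either end, and we count windows by their index sets. Exactly $(q-k)_+$ windows contain two given pieces whose indices differ by $k$. Since $\vartheta_{j+1}\ge(Q+2)\tilde\vartheta_j$ and $\langle G_s,G_t\rangle\ge0$,
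$$E_j\ge\frac1{\tilde\vartheta_j}\sum_{q=1}^Q\gamma_q\sum_{q\text{-windows }P}\frac{\|G_P\|^2}{r^2}.\tag{7}$$

The $q$-windows form $q$ partitions of $I$. Fix one of them. Each cut point of scale $j+1$ is within distance $Q\tilde\vartheta_j$ of the last window endpoint at or before it. By the triangle inequality, the distances $d$ between consecutive window endpoints sum to at least
$$(N_{j+1}-1)(\vartheta_{j+1}-2Q\tilde\vartheta_j)=\delta\big((1-o(1))x_{j+1}-o(1)\big).$$
The radial increments of the windows sum to $r\delta$. By (4) and the triangle inequality in $\mathbb R^2$, this partition satisfies
$$\sum_P\|G_P\|/r\ge(1-o(1))\,\delta\sqrt{1+x_{j+1}^2}.$$

There are at most $N_j+Q$ nonempty $q$-windows. By Cauchy–Schwarz, the inner sum in (7) is at least $(1-o(1))q^2\delta^2(1+x_{j+1}^2)/(N_j+Q)$. Finally,
$$(N_j+Q)\vartheta_j=\delta(x_j+o(1))\le(\tfrac12+o(1))\,\delta(1+x_j^2),\qquad \sum_{q\le Q}\gamma_qq^2\sim2\log Q .$$
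This proves the claim.

By AM–GM and (6), the $J$ ratios in the claim sum to at least $J(1+x_0^2)^{-1/J}=(1-o(1))J$. Substituting in (5) proves the lemma. ∎

### B.3 Profiles

In this subsection $s$ and $t$ are real. A *profile* consists of a continuous correlation kernel $C:\mathbb R^2\to[0,1]$ and a positive $C^1$ function $r$, with $m:=(\log r)'\in[\kappa,1]$, such that
$$r_sr_tC(s,t)=\int_{-\infty}^s\int_{-\infty}^tr_{s'}r_{t'}f(C(s',t'))\,dt'\,ds' .\tag{8}$$
Translates of profiles are profiles.

Write $f(C(s,t))=\langle S_s,S_t\rangle$ for a continuous curve of unit vectors $S_t$. By (8), the vectors $u_t=r_t^{-1}\int_{-\infty}^tr_sS_s\,ds$ have Gram kernel $C$. They satisfy $u'=S-mu$, so $m=\langle u,S\rangle$ and $\|u'\|=\sqrt{1-m^2}$. With $A=\langle S_s,u_t\rangle$ and $B=\langle u_s,S_t\rangle$, we get
$$(\partial_s+m_s)C=A,\qquad(\partial_t+m_t)C=B,\qquad(\partial_t+m_t)A=(\partial_s+m_s)B=f(C).\tag{9}$$

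**Lemma B.4.** *For each $\mu<m_-$ there is $D_\mu\ge1$ such that every profile satisfies $r_s/r_t\le D_\mu e^{-\mu(t-s)}$ for $s\le t$.*

*Proof.* Otherwise there are profiles and lengths $T\to\infty$ along which $T^{-1}\log(r_T/r_0)\to\bar m\in[\kappa,m_-)$. Subtracting from (8) its value on the diagonal gives, for $z\ge0$,
$$C(s,s+z)=\frac{r_s}{r_{s+z}}+\int_0^z\!\!\int_0^\infty\frac{r_{s-a}\,r_{s+b}}{r_s\,r_{s+z}}f(C(s-a,s+b))\,da\,db .$$
In particular $C(s,s+z)\ge e^{-z}$. Also $C$ is Lipschitz. Hence, along a subsequence, the geometric means of $C(s,s+z)$ over $s\in[0,T]$ converge locally uniformly to a function $\bar C(z)\le1$. Bounded shifts of the averaging interval do not change this limit.

The geometric mean is multiplicative, and it is superadditive over nonnegative sums and integrals. Apply it to the last display, expanding $f$ in its Taylor series. By Fatou's lemma,
$$\bar C(z)\ge w(z):=e^{-\bar mz}+\int_0^z\!\!\int_0^\infty e^{-\bar m(a+z-b)}f(\bar C(a+b))\,da\,db .$$
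So $0<w\le1=w(0)$, and differentiation gives
$$w''=\bar m^2w-f(\bar C)\le\bar m^2w-f(w).$$

We have $w'(0)\le0$ and $w''(0)<0$, so $w$ initially decreases. Let $F(x)=\int_0^xf$, which satisfies $2F(x)\le m_-^2x^2$ with equality at $1$. As long as $w'\le0$, the quantity $w'^2+2F(w)-\bar m^2w^2$ is nondecreasing. Therefore
$$w'^2\ge(m_-^2-\bar m^2)(1-w^2).$$
It follows that $w'$ never returns to zero and that $w$ vanishes in finite time. This contradicts $w>0$. ∎

**Lemma B.5.** *Every profile has $m_t\ge1/\sqrt2$ for all $t$.*

*Proof.* Let $\psi=\arcsin C$. This is $\pi/2$ minus the angle between $u_s$ and $u_t$. So $\psi$ is 1-Lipschitz in each variable, and $|\partial_s\psi|\le\sqrt{1-m_s^2}$ for almost every $s$.

Fix $\lambda\in[\frac14,\frac1{\sqrt2}]$ such that $m\ge\lambda$ everywhere. On $s\le t$ define
$$g=1-\lambda m_s,\qquad y=\lambda f(C)-B,\qquad X=\lambda(A-m_sC)-g\psi\cos\psi .$$
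Where $\psi<\pi/2$ we have $X=(\lambda\partial_s\psi-g\psi)\cos\psi$. Where $\psi=\pi/2$, in particular on the diagonal, $X=0$. By (9) and Cauchy–Schwarz,
$$(\partial_s+m_s)y=\kappa(\lambda\partial_s\psi-g\psi)\le\kappa\big(\lambda\sqrt{1+\psi^2}-\psi\big).\tag{10}$$
Thus $X>0$ forces $(1-\lambda^2)\psi^2<\lambda^2$, and hence $\psi<1$. At such a point $g\psi\tan\psi\le2(1-\lambda^2)\psi^2<1$, and (9) gives
$$\begin{aligned}(\partial_t+m_t)X&=(1-g\psi\tan\psi)\,y+\frac g{\cos\psi}\Big(\lambda\kappa\psi^2\sin\psi-m_t(\psi-\sin\psi\cos\psi)\Big)\\&\le y_+-\lambda g\,e(\psi),\end{aligned}\tag{11}$$
where $e(\psi)=\psi-\sin\psi\cos\psi-\kappa\psi^2\sin\psi$. Here we used that $e>0$ on $(0,1]$. Indeed, the alternating Taylor bounds for the sine give
$$\frac{e(\psi)}{\psi^3}\ge\Big(\frac23-\kappa\Big)-\Big(\frac2{15}-\frac\kappa6\Big)\psi^2+\Big(\frac4{315}-\frac\kappa{120}\Big)\psi^4-\frac{2\psi^6}{2835}\ge0.030-0.028 .$$

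Call $\lambda$ *good* if $m\ge\lambda$, $X\le0$ and $y\le0$ everywhere.

**Claim 1.** *If $m\ge\lambda$ everywhere and $X\le0$ wherever $\psi>0.4$, then $\lambda$ is good.*

Let $\kappa'=\kappa/\cos0.4<0.7$. Integrate (10) from $s=-\infty$, using that $y$ is bounded, and integrate (11) from the diagonal. Extending $y_+$ by zero to $s>t$, we obtain
$$r_sr_t\,y_+(s,t)\le\kappa'\int_{-\infty}^s\int_{-\infty}^tr_{s'}r_{t'}\,y_+(s',t')\,dt'\,ds' .$$
Iterate this $j$ times, and then apply Lemma B.4 with $\mu^2=0.71<m_-^2$. The result is
$$y_+\le\kappa'^j\Big(D_\mu\int_0^\infty\frac{z^{j-1}e^{-\mu z}}{(j-1)!}\,dz\Big)^2\sup y_+=D_\mu^2\Big(\frac{\kappa'}{\mu^2}\Big)^j\sup y_+\longrightarrow0 .$$
So $y\le0$, and then $X\le0$ by (11).

**Claim 2.** *There is an absolute $\varepsilon_0>0$ such that, if $\lambda$ is good, $0<\varepsilon\le\varepsilon_0$ and $\lambda+\varepsilon\le1/\sqrt2$, then $\lambda+\varepsilon$ is good.*

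For good $\lambda$, the left side of (10) is nonpositive almost everywhere. It is at most $-c$ when $t-s\le\frac12$, because $\psi>1.07$ there. Integrating gives $\lambda-m_t=y(t,t)\le-c$. So $m\ge\lambda+\varepsilon$ if $\varepsilon_0$ is small.

Now form $X$ and $y$ with the parameter $\lambda+\varepsilon$. They satisfy $X\le2\varepsilon$ and $y\le\varepsilon$. For small $\varepsilon_0$, (11) gives $\partial_tX\le-c$ wherever $X>0$ and $\psi\ge0.3$.

Suppose $X(s,t)>0$ and $\psi(s,t)>0.4$. As $t$ decreases by up to $0.1$, $\psi$ stays above $0.3$, so $X$ stays positive and increases at rate at least $c$. This path cannot meet the diagonal, where $X=0$. Hence $X(s,t-0.1)\ge c/10$, which contradicts $X\le2\varepsilon$ for small $\varepsilon_0$. So Claim 1 applies to $\lambda+\varepsilon$.

For $\lambda=\frac14$, the condition $X>0$ forces $\psi<1/\sqrt{15}<0.4$. So $\frac14$ is good by Claim 1. Finitely many applications of Claim 2 show that $1/\sqrt2$ is good. ∎

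### B.4 Diluted Patterns

Call a layer *persistent* if it uses $W^0$.

**Lemma B.6.** *For a diluted pattern, $r_t\ge ct$, and $\liminf m_t\ge1/\sqrt2$ along persistent layers. For the tied pattern, any $\mu<m_-$ and any $R>1$,*
$$\liminf_{T\to\infty}\sum_{T\le t<RT}\frac{m_t-\mu}{r_t}\ge-\log D_\mu .\tag{12}$$

*Proof.* Let $t$ be large and $t'=\lceil t/2\rceil$, so that $r_{t'}\le t$. By (4), two persistent layers in $[t',t)$ at most $r_{t'}/8$ apart have $d\le1/8$. By Lemma B.1(b), their increments have inner product at least $\frac12$. There are at least $c\,t\,r_{t'}$ such pairs, and all other inner products are nonnegative. Hence $(r_t/t)^2\ge c\,r_{t'}/t'$, and induction gives $r_t\ge ct$.

Let $t(j)$ be the $\lfloor j\rfloor$th persistent layer, and consider the kernels $T^{-2}\langle H_{t(Tx)},H_{t(Tx')}\rangle$ on $[0,\infty)^2$. The increments of $H$ are bounded. So every sequence $T\to\infty$ has a subsequence along which these kernels converge locally uniformly. Write the limit as $r(x)r(x')C(x,x')$, with $C$ a correlation kernel on $(0,\infty)^2$ and $r(x)\ge cx$.

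The matrices other than $W^0$ contribute at most the sum of the squared block lengths, which is $o(T^2)$. So (2), Lemma B.1(b) and dominated convergence give
$$r(x)r(x')C(x,x')=\int_0^x\!\!\int_0^{x'}f(C),\qquad m_{t(Tx)}\to\frac1{r(x)}\int_0^xf(C(x',x))\,dx'=r'(x).$$

The limit curve is 1-Lipschitz, so $r'\le1$ and $r(x)\sqrt{1-C(x',x)^2}\le|x-x'|$. Keeping only $x'\in[x-r(x),x]$ in the last integral yields $r'(x)\ge\kappa\int_0^1\arccos z\,dz=\kappa$.

The time change $d\tau=dx/r(x)$ therefore turns the limit into a profile with $m=r'(x)$. Lemma B.5 gives the bound on $m_t$. For the tied pattern, the sum in (12) converges along the subsequence to the integral of $m-\mu$ over a $\tau$-interval, and Lemma B.4 applies. ∎

**Lemma B.7.** *Let $I=[T,T')$ be a block of a diluted pattern, with fraction $a$. Alternatively, let $a=1$ and let $I$ be any interval of the tied pattern with $|I|=o(T)$ and $\log|I|\sim\log T$. Put*
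$$\omega^2=a^2+(1-a)^2,\qquad\nu^2=\omega^2-a^2m_T^2 .$$
*If $\nu$ stays bounded away from $0$, then as $T\to\infty$,*
$$M(I)=(2\kappa+o(1))\frac{\omega^2}{\nu}\,\frac{|I|\log T}{r_T},\qquad\log\frac{r_{T'}}{r_T}=(am_T+o(1))\frac{|I|}{r_T}.$$

*Proof.* Since $r_T\ge cT$, we have $r_t\sim r_T$ and $u_t=u_T+o(1)$ uniformly on $I$. By (2) and Lemma B.1(b), there are orthonormal $e_0,e_1$ such that $G_t=e_0+o(1)$ on the persistent layers of $I$ and $G_t=e_1+o(1)$ on the others. Here $\langle e_0,u_T\rangle=m_T+o(1)$. Also $\langle e_1,u_T\rangle=0$, because the second matrix is not used before $T$. Lemma B.1(a) now gives the second formula.

The persistent layers are evenly spread, so
$$H_t-H_s=(t-s)\big(ae_0+(1-a)e_1+o(1)\big)+O(1).$$
The component of this vector orthogonal to $u_s$ has norm $r_t\sin\theta_{st}$. For $|t-s|\ge\sqrt{\log T}$ this norm is $(\nu+o(1))|t-s|$, and Lemma B.1(c) gives
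$$V_{st}=(\kappa+o(1))\frac{\Sigma_{st}}{r_T\,\nu\,|t-s|}.$$
By even spreading again, the sum of $\Sigma_{st}/|t-s|$ over these pairs is $(2\omega^2+o(1))|I|\log T$. The remaining pairs contribute $O(|I|\sqrt{\log T}/r_T)$ to $M(I)$. ∎

**Lemma B.8.** *For the tied pattern, $\limsup m_t\le m_+$.*

*Proof.* Fix $t$, and let $P_j$ be the orthogonal projection onto the span of $H_0,\dots,H_j$. Put $x_j=\|P_ju_t\|^2$ and $z_j=\|P_jG_t\|^2$, and set $x_{-1}=0$. Then $z_0=0$.

By (2), $z_j$ is the squared norm of the projection of $\phi(H_t)$ onto the span of $\phi(H_0),\dots,\phi(H_{j-1})$. Hence
$$z_j\le\big\|\mathbb E[\phi(H_t)\mid H_0,\dots,H_{j-1}]\big\|^2=f(x_{j-1})+o(1).$$
The equality is Lemma B.1(b) applied to two conditionally independent copies of $H_t$. It is uniform in $j$.

Let $J\le t$ be the first index with $x_J=1$, and put $g_j=\sqrt{f'(x_{j-1})}$. Decomposing $u_t$ and $G_t$ along the projections $P_j-P_{j-1}$ gives
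$$2m_t\le\sum_{j=1}^Jg_j(x_j-x_{j-1})+\sum_{j=1}^J\frac{z_j-z_{j-1}}{g_j}.$$
Since $f'$ increases, the first sum is at most $\int_0^1\sqrt{f'}=m_+$. The weights $1/g_j$ are nonincreasing and bounded. Summation by parts therefore bounds the second sum by
$$\sum_{j=1}^J\frac{f(x_{j-1})-f(x_{j-2})}{\sqrt{f'(x_{j-1})}}+o(1)\le m_++o(1).\qquad∎$$

## C Proof of Main Theorems

### Proof of Theorem 4.1

By Lemmas B.6 and B.8, all limit points of $m_t$ lie in $[1/\sqrt2,m_+]$. Lemma B.1(a) gives the same for $r_L/L$. It also gives
$$\sum_{2\le t<L}\frac{m_t\log t}{r_t}\sim\frac12\log^2L.\tag{13}$$

Apply the lower bound of Lemma B.2 to intervals starting at $T$ with length asymptotic to $T/\log^2T$. On these intervals $M(I)\to0$. Apply the upper bound to the blocks, of which there are $o(\log^2L)$, and let $\varepsilon\to0$. In both cases Lemma B.7 evaluates $M(I)$, and $m_t=m_T+o(1)$ on $I$. The last, incomplete interval costs $o(\log^2L)$. Thus
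$$\log\Pi_L\sim2\kappa\sum_{2\le t<L}\frac{\log t}{r_t\sqrt{1-m_t^2}} .\tag{14}$$
The function $1/(m\sqrt{1-m^2})$ increases on $[1/\sqrt2,1)$. So (13) and (14) give the upper bound $c_+$.

For the lower bound, fix $\mu\in(1/\sqrt2,m_-)$. The convex function $(1-m^2)^{-1/2}$ lies above its tangent at $\mu$:
$$\frac1{\sqrt{1-m^2}}\ge\frac m{\mu\sqrt{1-\mu^2}}+\frac{2\mu^2-1}{\mu(1-\mu^2)^{3/2}}\,(m-\mu).$$
The last coefficient is positive. Group the layers into the ranges $[R^j,R^{j+1})$, on which $\log t=j\log R+O_R(1)$. Then (12) gives
$$\sum_{2\le t<L}\frac{(m_t-\mu)\log t}{r_t}\ge-\frac{1+\log D_\mu}{2\log R}\log^2L-O_R(\log L).$$
Insert these bounds and (13) into (14). Letting $L\to\infty$, then $R\to\infty$, then $\mu\uparrow m_-$ gives the lower bound $c_-$. ∎

### Proof of Theorem 5.1

**Lower bound.** Suppose first that $r_L\le L/\log^3L$. Lemma B.2 with singleton intervals and Lemma B.1(c) give
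$$\log\Pi_L\ge L\log(1+c/r_L)\ge c\log^3L,$$
which is more than we need.

Otherwise $\log r_L\sim\log L$. Start at the first layer where $r_t$ exceeds a large constant. From there, cut the layers into successive intervals $[a,b)$, where $b$ is the first layer with $r_b\ge r_a(1+\log^{-2}r_a)$. The steps of $r_t$ are at most $1$, so Lemma B.3 applies to each interval. Its lower bound tends to zero, and therefore
$$\log\big(1+M([a,b))\big)\ge(4\kappa-o(1))\,\delta\log r_a=(2\kappa-o(1))(\log^2r_b-\log^2r_a).$$
Summing over the intervals completed by depth $L$ and using Lemma B.2 gives $\log\Pi_L\ge(2\kappa-o(1))\log^2L$. All estimates are uniform in $\Sigma$, and $2\kappa=4/\pi$.

**Upper bound.** Define a diluted pattern recursively by
$$a_i=\frac1{1+\sqrt{(2m_{T_i}^2-1)_+}}\in[\tfrac12,1].$$
This is well defined, because layer $T_i$ is persistent and so $m_{T_i}$ depends only on earlier blocks.

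By Lemma B.6, $m_{T_i}\ge1/\sqrt2-o(1)$. In the notation of Lemma B.7, our choice therefore gives
$$\omega^2=2a_i^2m_{T_i}^2+o(1),\qquad\nu=a_im_{T_i}+o(1).$$
In particular $\nu$ is bounded away from zero. Since $\log r_{T_i}\sim\log T_i$, Lemma B.7 yields
$$M([T_i,T_{i+1}))=(4\kappa+o(1))\log T_i\,\log\frac{r_{T_{i+1}}}{r_{T_i}}=(2\kappa+o(1))\big(\log^2r_{T_{i+1}}-\log^2r_{T_i}\big).$$

By (3), $\Pi_L$ increases with $L$, so we may round $L$ up to the end of a block. For every $\varepsilon>0$, Lemma B.2 then gives
$$\log\Pi_L\le(1+\varepsilon)(2\kappa+o(1))\log^2L+O_\varepsilon(\log L\log\log L).$$
Letting $\varepsilon\to0$ completes the proof. ∎
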